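# A short proof of strong convergence for a split equality fixed point algorithm whose step sizes do not use operator norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu, Ogbuisi and Iyiola gave a strong convergence theorem for a Halpern-type algorithm for the split equality fixed point problem in real Hilbert spaces. The problem is assumed solvable, and the two mappings $S,T$ are quasi-nonexpansive with $S-I$ and $T-I$ demi-closed at zero. We prove this theorem, under its original conditions on the parameters, from one recursive inequality and weak compactness. The proof needs no preliminary bound on the iterates, no asymptotic regularity, no variational characterization of the projection and no division into monotone and non-monotone cases. It covers the unbounded step sizes that the theorem permits, and it identifies the limit as the solution nearest to the anchor.

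**Keywords:** Strong convergence, split equality fixed point problem, quasi-nonexpansive mappings, Halpern iteration, Hilbert spaces.

**MSC(2010):** Primary: 47J25; Secondary: 47H09, 47H10.

## 1. Introduction

Throughout, Hilbert spaces are real, and $F(T)$ is the set of fixed points of a mapping $T$. A self-mapping $T$ of a Hilbert space $H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. It is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and
$$\|Tx-p\|\le\|x-p\|\qquad(x\in H,\ p\in F(T)).$$

Consider bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ between Hilbert spaces, together with mappings $S:H_1\to H_1$ and $T:H_2\to H_2$. The *split equality fixed point problem* of Moudafi [12] asks for a point of
$$\Gamma:=\{(x,y)\in F(S)\times F(T):Ax=By\}.\tag{1.1}$$

The algorithms of Moudafi [12] and of Moudafi and Al-Shemas [13] use step sizes that depend on $\|A\|$ and $\|B\|$. Following López et al. [10], Zhao [19] computed the step size from the current iterate and obtained weak convergence. Shehu, Ogbuisi and Iyiola [16] added an anchor term, in the manner of Halpern [7], to obtain strong convergence. Their main result, [16, Theorem 3.1], is the subject of this note.

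Proofs of such results for quasi-nonexpansive mappings usually have four parts:

1. an induction showing that the iterates are bounded;
2. a device for distances that are not monotone, such as the two-case argument of Maingé [11], which is used in [16];
3. asymptotic regularity, meaning that consecutive iterates approach each other, at least along suitable subsequences;
4. an estimate of an inner product through the variational characterization of the metric projection.

There are several shorter treatments of related algorithms. Li, Tan and Zhou [9] study a split equality scheme for projections, with step sizes at most $1$. They keep all four parts but delegate the second to a lemma of He and Yang [8]. Barros et al. [3] use a comparable lemma on real sequences in finite dimensions. Part 2 can also be avoided by dividing the residuals by the anchor weight and absorbing them in the error term of the recursion. We use this known device, which we attribute, from memory, to Wang and Xu [17].

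Another approach, taken by Aoyama [1], is to invoke a general convergence theorem for strongly quasi-nonexpansive sequences of mappings [2, 15]. Such theorems do not apply directly here, because the step size rule of [16] allows steps that are not strongly quasi-nonexpansive (Example 5.1).

We give a self-contained proof that needs none of the four parts. It rests on two choices.

First, we expand the new iterate as a barycentre and keep the squared distance from it to the anchor. This one term bounds the only subsequence of iterates that we examine, and it also identifies the limit. It therefore replaces parts 1 and 4.

Second, we write the recursion for the intermediate points of the algorithm, pairing each fixed point step with the linear step that *follows* it. All residuals are then measured at the same point. This removes part 3, and no upper bound on the step sizes is needed.

The other ingredients are standard. The product space operator $[A,\,-B]$ appears in Byrne and Moudafi [5]. Comparison of distances to an anchor is familiar from hybrid projection methods [14]. The last lines of the proof are the elementary argument behind Xu's lemma [18], written out.

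## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use three basic facts about Hilbert spaces: bounded sequences have weakly convergent subsequences, the norm is weakly lower semicontinuous, and bounded linear operators preserve weak convergence.

**Definition 2.1.** For $T:H\to H$, the mapping $T-I$ is *demi-closed at $0$* if $x_n\rightharpoonup x$ and $Tx_n-x_n\to0$ together imply $Tx=x$.

Our only lemma is the classical parallel axis identity.

**Lemma 2.2.** *If $z=\sum_i\lambda_ia_i$ is a finite convex combination in a Hilbert space $H$, then for every $p\in H$,*
$$\|z-p\|^2=\sum_i\lambda_i\|a_i-p\|^2-\sum_i\lambda_i\|a_i-z\|^2.$$

*Proof.* Expand $\sum_i\lambda_i\|(a_i-z)+(z-p)\|^2$. The cross terms cancel because $\sum_i\lambda_i(a_i-z)=0$. □

## 3. Main results

**Theorem 3.1** (cf. [16, Theorem 3.1])**.** *Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Suppose that $S:H_1\to H_1$ and $T:H_2\to H_2$ are quasi-nonexpansive, that $S-I$ and $T-I$ are demi-closed at $0$, and that $\Gamma\neq\emptyset$. Let $\{\alpha_n\},\{t_n\}\subset(0,1)$ satisfy*

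*(i) $t_n\to0$ and $\sum_n t_n=\infty$;*

*(ii) $\alpha_n+t_n<1$;*

*(iii) $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1$.*

*Starting from any $u,x_1\in H_1$ and $v,y_1\in H_2$, define*
$$\begin{cases}u_n=x_n-\gamma_nA^*(Ax_n-By_n),\\ x_{n+1}=(1-\alpha_n-t_n)u_n+\alpha_nSu_n+t_nu,\\ v_n=y_n+\gamma_nB^*(Ax_n-By_n),\\ y_{n+1}=(1-\alpha_n-t_n)v_n+\alpha_nTv_n+t_nv.\end{cases}\tag{3.1}$$
*Here $\gamma_n\ge0$ is arbitrary when $Ax_n=By_n$, and otherwise satisfies, for a fixed $\epsilon>0$,*
$$\epsilon<\gamma_n<\frac{2\|Ax_n-By_n\|^2}{\|A^*(Ax_n-By_n)\|^2+\|B^*(Ax_n-By_n)\|^2}-\epsilon.\tag{3.2}$$
*Then $\{(x_n,y_n)\}$ converges strongly to the point of $\Gamma$ nearest to $(u,v)$.*

*Proof.* We work in $H=H_1\times H_2$, with $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. Put
$$G(x,y)=Ax-By,\qquad U(x,y)=(Sx,Ty),$$
and write $h=(u,v)$, $z_n=(x_n,y_n)$, $w_n=(u_n,v_n)$ and $\beta_n=1-\alpha_n-t_n>0$. Since $G^*r=(A^*r,-B^*r)$, the algorithm reads
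$$w_n=z_n-\gamma_nG^*Gz_n,\qquad z_{n+1}=\beta_nw_n+\alpha_nUw_n+t_nh.$$
The hypotheses on $S$ and $T$, applied in each coordinate, show that $U$ is quasi-nonexpansive and $U-I$ is demi-closed at $0$. Also $\Gamma=F(U)\cap\ker G$, and $\ker G=\ker G^*G$ because $\langle G^*Gz,z\rangle=\|Gz\|^2$. By demi-closedness, $\Gamma$ is weakly sequentially closed. It therefore has a point $p$ nearest to $h$, namely any weak subsequential limit of a minimizing sequence. Let $d=\|h-p\|$.

*The recursion.* Since $Gp=0$, we have
$$\begin{aligned}\|w_n-p\|^2&=\|z_n-p\|^2-\gamma_n\big(2\|Gz_n\|^2-\gamma_n\|G^*Gz_n\|^2\big)\\&\le\|z_n-p\|^2-\epsilon^2\|G^*Gz_n\|^2.\end{aligned}\tag{3.3}$$
The inequality is trivial if $Gz_n=0$, and otherwise follows from (3.2), whose denominator is $\|G^*Gz_n\|^2$. Lemma 2.2 and $\|Uw_n-p\|\le\|w_n-p\|$ give
$$\begin{aligned}\|z_{n+1}-p\|^2\le{}&(1-t_n)\|w_n-p\|^2+t_nd^2-t_n\|h-z_{n+1}\|^2\\&-\beta_n\|w_n-z_{n+1}\|^2-\alpha_n\|Uw_n-z_{n+1}\|^2.\end{aligned}\tag{3.4}$$
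Combining (3.4) with (3.3) at the index $n+1$, we obtain
$$\|w_{n+1}-p\|^2\le(1-t_n)\|w_n-p\|^2+t_n(d^2-E_n),\tag{3.5}$$
where
$$E_n=\|h-z_{n+1}\|^2+\frac{\beta_n\|w_n-z_{n+1}\|^2+\alpha_n\|Uw_n-z_{n+1}\|^2+\epsilon^2\|G^*Gz_{n+1}\|^2}{t_n}.$$

*Claim: $\liminf_nE_n\ge d^2$.* Suppose instead that $E_n\le c<d^2$ along a subsequence. Along it $\|h-z_{n+1}\|^2\le c$, so we may also assume that $z_{n+1}\rightharpoonup q$, where $\|h-q\|^2\le c$. The numerator in $E_n$ is at most $ct_n\to0$, while $\liminf_n\alpha_n>0$ and $\liminf_n\beta_n>0$ by (i) and (iii). Hence, along the subsequence,
$$w_n-z_{n+1}\to0,\qquad Uw_n-z_{n+1}\to0,\qquad G^*Gz_{n+1}\to0.$$
The first two limits give $w_n\rightharpoonup q$ and $Uw_n-w_n\to0$, so $Uq=q$. The third gives $G^*Gq=0$. Thus $q\in\Gamma$ and $\|h-q\|<d$, contrary to the choice of $p$.

*Conclusion.* Let $\delta>0$. By the claim and (3.5), there is an $N$ such that
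$$\|w_{n+1}-p\|^2-\delta\le(1-t_n)\big(\|w_n-p\|^2-\delta\big)\qquad(n\ge N).$$
Since $\prod_{n\ge N}(1-t_n)=0$ by (i), iterating gives $\limsup_n\|w_n-p\|^2\le\delta$. As $\delta$ is arbitrary, $w_n\to p$, and then $z_n\to p$ by (3.4). This holds for every nearest point $p$, so that point is unique. □

The further requirement in [16] that $t_n<1-a$ for some $a>0$ follows from $t_n\in(0,1)$ and $t_n\to0$, so we have omitted it.

**Corollary 3.2.** *Let $S$ and $T$ be nonexpansive with $\Gamma\ne\emptyset$, and let $A$, $B$ and the parameters be as in Theorem 3.1. Then the iterates $(x_n,y_n)$ of (3.1) converge strongly to the point of $\Gamma$ nearest to $(u,v)$.*

*Proof.* Both mappings are quasi-nonexpansive. By Browder's demi-closedness principle [4, Chapter 4], $R-I$ is demi-closed at $0$ for every nonexpansive self-mapping $R$ of a Hilbert space. Apply Theorem 3.1. □

## 4. Some applications

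The following applications come from [16, Section 4], and we record them with the limit identified. Each asks for a pair $(x,y)$ that satisfies $Ax=By$ and the stated constraints. Assume that such a pair exists and that $A$, $B$ and the parameters are as in Theorem 3.1. In each case the indicated $S$ and $T$ are everywhere defined and nonexpansive, and their fixed point sets are the two constraint sets (see [4] for 4.1, 4.2 and 4.4, and [6] for 4.3). By Corollary 3.2, the iterates converge strongly to the solution nearest to $(u,v)$.

**4.1. Split equality problem.** The constraints are $x\in C$ and $y\in Q$, where $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex. Take the metric projections $S=P_C$ and $T=P_Q$.

**4.2. Variational inclusions.** The constraints are $0\in Mx$ and $0\in Ny$, where $M$ and $N$ are maximal monotone. Take $S=(I+\mu M)^{-1}$ and $T=(I+\nu N)^{-1}$ with $\mu,\nu>0$.

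**4.3. Equilibrium problems.** For $i=1,2$, let $C_i\subset H_i$ be nonempty, closed and convex. Let $\phi_i:C_i\times C_i\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. The constraints are $x\in C_1$, $y\in C_2$, $\phi_1(x,\cdot)\ge0$ and $\phi_2(y,\cdot)\ge0$. Take for $S$ and $T$ the resolvents of $\mu\phi_1$ and $\nu\phi_2$ with $\mu,\nu>0$.

**4.4. Convex minimization.** The constraints are $x\in\operatorname{argmin}f$ and $y\in\operatorname{argmin}g$, where $f$ and $g$ are proper, convex and lower semicontinuous. Take $S=\operatorname{prox}_{\lambda f}$ and $T=\operatorname{prox}_{\lambda g}$ with $\lambda>0$.

## 5. An example

The following example is not needed for the proof. It shows how much freedom (3.2) allows, and why we used (3.3) at the index $n+1$.

**Example 5.1.** Let $H_1=H_2=H_3=\ell_2$, with standard basis $\{e_k\}_{k\ge1}$. Take
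$$Ae_k=Be_k=\frac{e_k}{\sqrt{2k}},\qquad S=T=I,\qquad u=v=0,\qquad\epsilon=\tfrac12.$$
In the notation of Section 3, we have $p=0$, $\|G\|=1$ and $z_{n+1}=(1-t_n)w_n$. The vectors $\zeta_k=(e_k,-e_k)/\sqrt2$ are orthonormal, and $G^*G\zeta_k=\zeta_k/k$.

(a) *The step sizes can tend to infinity.* Let $z_1=\sum_k2^{-k}\zeta_k$ and $\gamma_n=n$. The coefficient of $\zeta_k$ in $z_n$ is
$$2^{-k}\prod_{j=1}^{n-1}(1-t_j)(1-j/k),$$
which vanishes exactly when $k<n$. Hence $\|Gz_n\|^2\ge n\|G^*Gz_n\|^2>0$. The interval in (3.2) therefore contains $(\frac12,\,2n-\frac12)$, so $\gamma_n=n$ is admissible for every $n$.

(b) *A step can be long while hardly decreasing the distance to $p$.* At $\zeta_k$ the interval in (3.2) is $(\frac12,\,2k-\frac12)$. Put $\gamma(\zeta_k)=2k-1$. At all other points put $\gamma(z)=1$, which is admissible because $\|G\|=1$. The mapping $Vz=z-\gamma(z)G^*Gz$ satisfies $V\zeta_k=-(1-\frac1k)\zeta_k$, and so
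$$\|\zeta_k-p\|-\|V\zeta_k-p\|=\tfrac1k\to0,\qquad\|\zeta_k-V\zeta_k\|=2-\tfrac1k\to2.$$
Strong quasi-nonexpansiveness, as defined in [1], would require the second limit to be $0$. Thus $V$ is not strongly quasi-nonexpansive.

**Remark 5.2.** Inequality (3.9) of [16] estimates $\gamma_n^2\|G^*Gz_n\|^2=\|w_n-z_n\|^2$, whereas the step size rule yields only an estimate of $\epsilon\gamma_n\|G^*Gz_n\|^2$. In Example 5.1(b), with $z_1=\zeta_2$, that inequality would give $9/4\le1$. The argument in [16] thus needs repair at this point. The proof in Section 3 never estimates $w_n-z_n$, and it shows that the theorem is true as stated.
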